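\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{myfact}{Fact}
\newtheorem{mydef}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}
\newcommand{\im}{\mathrm{i}}

\title{Actuator Placement over Long Horizons Is as Hard as Set Cover on a Nearly Uniform Mass--Spring Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a simple network topology makes it easier to place few actuators so that the set of states reachable with unit energy has a large volume. We consider an undamped mass--spring chain with $n$ states, whose masses and stiffnesses lie within any fixed tolerance of one, over the horizon $16^n$. Every such chain is controllable from one end. Nevertheless, we prove that the least number of actuators that attains a prescribed volume is NP-hard to approximate within $(1-\epsilon)\ln n$. Next, we determine how much volume is lost below this threshold. For each fixed $\beta\in[0,1)$, unless P${}={}$NP, a polynomial-time algorithm that uses $(1+\beta\ln n)r$ actuators falls short of the best volume for $r$ actuators by a factor of $\exp(n^{2-\beta-\epsilon})$ on some of these chains. The greedy algorithm loses at most $\exp(O(n^{2-\beta}))$, so the exponent is optimal. The proof encodes an arbitrary set system in the modes of a multi-soliton Jacobi matrix. Finally, we show that such losses require a very long horizon: for horizon $T$, dynamic programming with $2r$ actuators loses at most $(1+4T)^{2n}$.
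\end{abstract}

\section{Introduction}

Large networks usually have to be steered from a small number of their nodes, and the choice of these nodes determines the energy that the steering takes~\cite{pasqualetti,summers,survey}. The choice is also computationally difficult. Olshevsky~\cite{olshevsky} showed that the least number of actuators that makes an $n$-state system controllable is NP-hard to approximate within a constant multiple of $\log n$, even for symmetric systems. Tzoumas, Rahimian, Pappas and Jadbabaie~\cite{tzoumas} added a lower bound on the volume reachable with unit energy. For a range of the problem parameters, they gave a greedy algorithm that meets this bound, up to a small error, with $O(\log n)$ times the optimal number of actuators. The order of this factor is optimal because their problem contains that of~\cite{olshevsky}. They left the effect of the network topology for future work.

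That optimality argument says nothing about networks for which controllability is easy. The simplest such network is a path, which is controllable from either end. Moreover, many covering and facility location problems on a path are solved exactly by dynamic programming. One may therefore expect the logarithmic factor to disappear on a path, at least when all the couplings are nearly equal.

In this paper, we show that for long horizons it does not. Specifically, we consider undamped mass--spring chains whose parameters lie within a factor $1+\eta$ of one, for any fixed $\eta>0$, over the horizon $T=16^n$. We prove that the minimal actuator placement problem of~\cite{tzoumas} is NP-hard to approximate within $(1-\epsilon)\ln n$ on these chains. Every node is an admissible actuator, all actuators have the same gain and cost, and the instances lie in the parameter range of~\cite{tzoumas}. The same holds for the infinite-horizon Gramian of a chain with exponentially small uniform damping.

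Next, we consider the second problem of~\cite{tzoumas}, in which the volume is maximized with $r$ actuators. For the same chains and horizon, we allow an algorithm $(1+\beta\ln n)r$ actuators, where $0\leq\beta<1$. Unless P${}={}$NP, the best exponent that it can achieve in polynomial time for its loss in log-volume is $2-\beta$. For $\beta=0$, this exponent is already attained by one actuator at the end of the chain. Our horizon takes only $O(n)$ bits to write, but it is exponentially long. We complement the lower bound with an algorithm for chains that uses $2r$ actuators and loses $O(n\log(1+T))$ in log-volume, so losses of the above size do not occur at polynomial horizons when $\beta>0$.

The closest earlier lower bounds are those of~\cite{olshevsky} and~\cite{tzoumas}. Related equivalences with set cover are found in~\cite{pequito,ballotta}, and hardness under a bound on the structural controllability index in~\cite{han}. These reductions are free to choose the pattern of the system matrix or of the input matrix. In our setting, both patterns are fixed and the non-zero entries are nearly fixed. To our knowledge, even the NP-hardness of the problems of~\cite{tzoumas} on a path had not been established.

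From~\cite{olshevsky} we take the idea of representing the elements of a set cover instance by eigenvectors. We also use the classical reflectionless, or multi-soliton, operators~\cite{kay,kac,gesztesy}. Our main technical contribution is a choice of their spectral data with two properties. Each of many designated modes has peaks at an arbitrarily prescribed subset of a common list of nodes, and is exponentially small away from that subset. At the same time, all the remaining modes can be excited from two fixed nodes.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:lower} constructs the chains and proves the lower bounds, and Section~\ref{sec:upper} proves the two upper bounds. Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. Norms are Euclidean. The symbol $e^{O(z)}$ stands for a positive quantity whose logarithm is $O(z)$ in absolute value. Implied constants may depend on the fixed parameters $\eta,\beta,\gamma,\epsilon$, but not on the instance.

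\subsection{Chain Model}

Consider the system
\[
\dot x(t)=Ax(t)+Bu(t),\qquad 0\leq t\leq T,
\]
with nodes $y\in[n]$. For an actuator set $\Delta\subseteq[n]$, the matrix $B$ is diagonal, with $B_{yy}=1$ if $y\in\Delta$ and $B_{yy}=0$ otherwise.

\begin{mydef}[$\eta$-chain]
Let $0<\eta\leq1$. The matrix $A$ is an \emph{$\eta$-chain} if there are numbers $q_y>0$ with $1\leq q_y^2\leq1+\eta$ such that
\[
A_{y,y+1}=-A_{y+1,y}=b_y\equiv q_yq_{y+1},\qquad y\in[n-1],
\]
and all other entries of $A$ are zero.
\end{mydef}

This is a chain of alternating masses and springs. For odd $y$, the mass is $q_y^{-2}$ and its velocity is $q_yx_y$. For even $y$, the stiffness is $q_y^2$ and the tension is $q_yx_y$. Thus $\|x\|^2/2$ is the mechanical energy. In computational statements, the $q_y$ are rational.

Let $J$ be the symmetric tridiagonal (Jacobi) matrix with zero diagonal and off-diagonal entries $b_y\in[1,2]$. We call its orthonormal eigenvectors $v_1,\ldots,v_n$ the \emph{modes}. Conjugation by the unitary matrix $\mathrm{diag}(\im^y)$ turns $A$ into $\im J$ and leaves $B$ unchanged. By the three-term recurrence, no mode vanishes at node $1$, so this node alone makes the chain controllable.

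\subsection{Actuator Placement Problems}

The controllability Gramian is
\[
W_\Delta\equiv\int_0^Te^{At}BB^\top e^{A^\top t}\,\mathrm{d}t,
\]
and the volume reachable from the origin with unit energy is proportional to $\sqrt{\det W_\Delta}$. We set $\log\det W_\Delta^{-1}=\infty$ when $W_\Delta$ is singular. The two problems of~\cite{tzoumas} are
\begin{align}
&\text{minimize }|\Delta|\quad\text{subject to }\log\det W_\Delta^{-1}\leq E,\tag{I}\label{pr:I}\\
&\text{minimize }\log\det W_\Delta^{-1}\quad\text{subject to }|\Delta|\leq r.\tag{II}\label{pr:II}
\end{align}
We denote the value of~\eqref{pr:II} by $\mathrm{OPT}_r$. Since $A$ is skew-symmetric, $W_{[n]}=TI$. In the \emph{damped variant}, $W_\Delta$ is instead the infinite-horizon Gramian of the stable matrix $A-I/(2T)$.

\subsection{Set Cover and a Polynomial Inequality}

We use two known results. The first follows from~\cite{feige,moshkovitz,dinur}. Its usual statement does not record the number of sets, so we recall the derivation in the Appendix.

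\begin{myfact}\label{fact:cover}
Fix $\epsilon\in(0,1)$. Given an integer $k$ and at most $N^\epsilon$ sets whose union is $[N]$, it is NP-hard to distinguish the case where $k$ of the sets cover $[N]$ from the case where every cover has more than $(1-\epsilon)k\log N$ sets.
\end{myfact}

\begin{myfact}[Schur's inequality~\cite{borwein}]\label{fact:schur}
Every real polynomial $h$ of degree less than $n$ satisfies
$\max_\theta|h(\cos\theta)|\leq n\max_\theta|h(\cos\theta)\sin\theta|$.
\end{myfact}

\section{Minimal Actuator Sets on a Chain}\label{sec:lower}

We first express the energy metric through the modes. Next, we recall a family of nearly uniform chains whose localized modes are described by a random subset of their spectral data. We then choose the data so as to encode a set system, and we deduce the lower bounds.

\subsection{An Auxiliary Modal Metric}

Let
\[
c_j(\Delta)\equiv\sum_{y\in\Delta}v_j(y)^2,\qquad D(\Delta)\equiv\sum_{j=1}^n\log\frac1{c_j(\Delta)}.
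\]
Every term of $D(\Delta)$ is non-negative.

\begin{mylemma}\label{lem:modal}
For an $\eta$-chain, any two eigenvalues of $J$ differ by at least $8^{2-n}$. Moreover, if $T\geq16^n$, then $W_\Delta$ is unitarily equivalent to a matrix that lies between $\frac T2\mathrm{diag}(c_j(\Delta))$ and $\frac{3T}2\mathrm{diag}(c_j(\Delta))$ in the semidefinite order. Hence,
\begin{equation}\label{eq:modal}
D(\Delta)-n\log2\leq\log\det W_\Delta^{-1}+n\log T\leq D(\Delta)+n\log2.
\end{equation}
The same holds in the damped variant.
\end{mylemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalue of $v_j$. The eigenvalues are simple, since an eigenvector is determined by its first entry. The $(1,n)$ entry of $(\lambda I-J)^{-1}$ is $\prod_yb_y/\det(\lambda I-J)$, and its residue at $\lambda_j$ is $v_j(1)v_j(n)$. Therefore, $\prod_{l\neq j}|\lambda_j-\lambda_l|\geq\prod_yb_y\geq1$. Each factor on the left is at most $2\|J\|\leq8$, which proves the first claim.

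In the modal basis, the $(j,l)$ entry of $W_\Delta$ is
\[
\sum_{y\in\Delta}v_j(y)v_l(y)\int_0^Te^{\im(\lambda_j-\lambda_l)t}\,\mathrm{d}t.
\]
For $j=l$, this is $Tc_j$. Otherwise, its modulus is at most $2\sqrt{c_jc_l}/|\lambda_j-\lambda_l|\leq T\sqrt{c_jc_l}/(2n)$. The matrix inequalities follow by the Cauchy--Schwarz inequality. In the damped variant, the integral is replaced by $(1/T-\im(\lambda_j-\lambda_l))^{-1}$, which obeys the same bounds.
\end{proof}

\subsection{Reflectionless Chains}

Fix a rational $a\in(0,1)$ with $(1+a)^2/(4a)\leq1+\eta$. Our data are distinct \emph{points} $a_1,\ldots,a_R\in[a,1)$ and \emph{weights} $\omega_1,\ldots,\omega_R>0$. For each $y\in\mathbb Z$, they define a vector $\phi_y\in\mathbb R^R$ and a probability distribution $P_y$ on the subsets $X\subseteq[R]$:
\begin{equation}\label{eq:law}
\phi_y(j)\equiv\sqrt{\omega_j(1-a_j^2)a_j^{-y}},\qquad
P_y(X)\propto\prod_{j\in X}\omega_ja_j^{-y}\prod_{\substack{j,l\in X\\j<l}}\Gamma(a_j,a_l),
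\end{equation}
where $\Gamma(z,z')\equiv(z-z')^2/(1-zz')^2<1$.

The operator in the next lemma is the multi-soliton solution of the Kac--van Moerbeke lattice~\cite{kac,gesztesy}. We give a direct proof because we need bounds that do not depend on $R$.

\begin{mylemma}[Multi-soliton chains]\label{lem:soliton}
There are numbers $q_y>0$ with $1\leq q_y^2\leq1+\eta$, and vectors $\psi_y\in\mathbb R^R$, for $y\in\mathbb Z$, such that the doubly infinite Jacobi matrix $J_\infty$ with entries $b_y=q_yq_{y+1}$ has the following properties.
\begin{enumerate}[(i)]
\item Its spectrum outside $[-2,2]$ consists of the simple eigenvalues $\pm\lambda_j$, where $\lambda_j\equiv a_j^{1/2}+a_j^{-1/2}$, with eigenvectors $y\mapsto(\pm1)^y\psi_y(j)$. Moreover,
\begin{equation}\label{eq:increment}
\psi_y(j)^2=P_y(j\in X)-P_{y-2}(j\in X),\qquad\sum_{y\in\mathbb Z}\psi_y(j)^2=2.
\end{equation}
\item $\|\psi_y\|\leq\|\phi_y\|$. If $\|\phi_y\|^2\leq(1-\max_la_l)/2$, then $\psi_y(j)\geq\phi_y(j)/2$ for all $j$.
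\item In the restriction of $J_\infty$ to any $n$ consecutive nodes, every unit eigenvector with eigenvalue in $[-2,2]$ has a squared first entry of at least $1/(4n^3)$.
\end{enumerate}
For rational data, $q_y^2$ is rational and computable in time polynomial in $|y|$ and the size of the data.
\end{mylemma}

\begin{proof}
\emph{Localized solutions.} Define
\[
H_y\equiv I+\sum_{t\geq0}\phi_{y-2t}\phi_{y-2t}^\top,\qquad\text{so that}\qquad(H_y-I)_{jl}=\frac{\phi_y(j)\phi_y(l)}{1-a_ja_l}.
\]
Also, let
\[
\rho_y\equiv\frac{\det H_y}{\det H_{y-2}}\geq1,\qquad g_y\equiv H_y^{-1}\phi_y,\qquad\psi_y\equiv\sqrt{\rho_y}\,g_y,\qquad b_y\equiv\sqrt{\rho_{y+1}/\rho_y}.
\]
Since $H_y=H_{y-2}+\phi_y\phi_y^\top$, the rank-one update formulas give
\begin{equation}\label{eq:update}
H_{y-2}^{-1}\phi_y=\rho_yg_y,\qquad\phi_y^\top g_y=1-1/\rho_y,\qquad H_{y-2}^{-1}-H_y^{-1}=\psi_y\psi_y^\top.
\end{equation}
By Cauchy's determinant formula, the product in~\eqref{eq:law} is the principal minor of $H_y-I$ indexed by $X$. Hence, $(H_y^{-1})_{jj}=P_y(j\notin X)$. This probability tends to $1$ as $y\to-\infty$ and to $0$ as $y\to\infty$, so~\eqref{eq:update} implies~\eqref{eq:increment}. The same expansion shows that $\rho_y$ tends to $1$ and to $\prod_ja_j^{-2}$, respectively. Thus, $b_y\to1$ in both directions.

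Let $U\equiv\mathrm{diag}(a_j^{-1/2})$ and $\Lambda\equiv U+U^{-1}$. From $\phi_{y+1}=U\phi_y$ and $H_{y+1}-I=U(H_y-I)U$, we get
\[
\Lambda H_y=H_{y-1}\Lambda+\phi_{y+1}\phi_y^\top.
\]
Applying both sides to $g_y$ gives $H_{y-1}\Lambda g_y=\phi_{y+1}/\rho_y+\phi_{y-1}$. By~\eqref{eq:update}, this is
\begin{equation}\label{eq:rec}
\Lambda\psi_y=b_y\psi_{y+1}+b_{y-1}\psi_{y-1},
\end{equation}
so the sequences in (i) are eigenvectors. Next, define
\[
F_y(w)\equiv\sqrt{\rho_y}-\sum_l\frac{\phi_y(l)\psi_y(l)}{1-a_lw}.
\]
The equation $H_yg_y=\phi_y$ reads
\begin{equation}\label{eq:interp}
\psi_y(j)=\phi_y(j)F_y(a_j).
\end{equation}
Since $\psi_y=\rho_y^{-1/2}H_{y-2}^{-1}\phi_y$, we have $\|\psi_y\|\leq\|\phi_y\|$. Therefore, $F_y(a_j)\geq1-\|\phi_y\|^2/(1-\max_la_l)$, and (ii) follows.

\emph{Other solutions.} The sequence $\chi_y(\zeta)\equiv\zeta^yF_y(\zeta^{-2})$ satisfies
\[
(\zeta+\zeta^{-1})\chi_y=b_y\chi_{y+1}+b_{y-1}\chi_{y-1}.
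\]
To see this for $\zeta>1$, add the point $\zeta^{-2}$ to the data, apply the algebraic identities~\eqref{eq:rec} and~\eqref{eq:interp} to its coordinate, and let its weight tend to zero. Both sides are rational in $\zeta$, so the identity extends to complex $\zeta$. The Wronskian of two solutions does not depend on $y$, and $F_y\to1$ as $y\to-\infty$. Hence,
\begin{equation}\label{eq:wronskian}
b_y\big[\chi_{y+1}(\zeta)\chi_y(\zeta^{-1})-\chi_{y+1}(\zeta^{-1})\chi_y(\zeta)\big]=\zeta-\zeta^{-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:unit}
F_y(w)F_y(1/w)+\sum_l\frac{(1-a_l^2)\,\psi_y(l)^2}{(1-a_lw)(1-a_l/w)}=1.
\end{equation}
Indeed, the poles at $w=a_l^{\pm1}$ cancel by~\eqref{eq:interp}. At $w=0$ and $w=\infty$, the left side equals $\rho_y(1-\phi_y^\top g_y)=1$.

\emph{Near uniformity.} At $w=1$, identity~\eqref{eq:unit} gives $\sum_l\psi_y(l)^2\frac{1+a_l}{1-a_l}\leq1$. At $w=-1$, it then gives
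\[
1\geq F_y(-1)^2=1-\sum_l\psi_y(l)^2\,\frac{1-a_l}{1+a_l}\geq1-\Big(\frac{1-a}{1+a}\Big)^2\geq\frac1{1+\eta}.
\]
We set $q_y\equiv1/|F_y(-1)|$. Equation~\eqref{eq:wronskian} at $\zeta=\im$ shows that $b_y=q_yq_{y+1}$. The numbers $z_l=\phi_y(l)g_y(l)$ solve the linear system
\begin{equation}\label{eq:linear}
\frac{z_j}{\phi_y(j)^2}+\sum_l\frac{z_l}{1-a_ja_l}=1,\qquad j\in[R].
\end{equation}
Since $1/\rho_y=1-\sum_lz_l$ and $q_y^{-2}=\rho_y(1-\sum_lz_l/(1+a_l))^2$, the computational claim follows.

\emph{No further eigenvalues.} As $b_y\to1$, the essential spectrum of $J_\infty$ is $[-2,2]$, and the spectrum is symmetric about zero. Let $\zeta>1$, with $w=\zeta^{-2}$ different from every $a_l$. The non-zero solution $\chi_y(\zeta)$ tends to zero as $y\to-\infty$. Thus, an eigenvector for $\zeta+\zeta^{-1}$ would have zero Wronskian with it, and would be a multiple of it. As $y\to\infty$, the solution of~\eqref{eq:linear} converges, so $F_y(1/w)$ stays bounded. Also, $F_y(w)F_y(1/w)\to1$ by~\eqref{eq:unit}. Hence, $\chi_y(\zeta)$ is unbounded, and there is no such eigenvector. The Wronskian also shows that every eigenvalue is simple, which completes (i).

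\emph{Proof of (iii).} Let the nodes be $y_*+1,\ldots,y_*+n$. An eigenvector of the restriction is its first entry times the solution $h_y$ with $h_{y_*}=0$ and $h_{y_*+1}=1$. For $\zeta=e^{\im\theta}$, equation~\eqref{eq:wronskian} gives
\[
h_y=b_{y_*}\,\frac{\chi_y(\zeta)\chi_{y_*}(\zeta^{-1})-\chi_y(\zeta^{-1})\chi_{y_*}(\zeta)}{\zeta-\zeta^{-1}}.
\]
By~\eqref{eq:unit}, $|\chi_y|\leq1$ on the unit circle, so $|h_y\sin\theta|\leq2$. On the $n$ nodes, $h_y$ is a polynomial in $\cos\theta$ of degree less than $n$. Fact~\ref{fact:schur} gives $|h_y|\leq2n$, and (iii) follows.
\end{proof}

\subsection{A Cluster of Points for Each Element}

Consider sets $S_1,\ldots,S_m$ whose union is $[M]$. We assume that $\log M\leq m\leq M$ and that $m$ exceeds a constant depending on $\eta$. The symbol $o(1)$ refers to $m\to\infty$. Let
\[
L\equiv m^3M,\qquad K\equiv2^{m^2}.
\]
We call a quantity \emph{negligible} if its absolute value is at most $e^{-\Omega(L)}$. A negligible quantity remains so after multiplication by a polynomial in $L$.

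Each set will be represented by a node, its \emph{hub}, and each element by a tight cluster of points. By~\eqref{eq:increment}, the mode of a point is located where that point tends to enter $X$ as $y$ increases. We arrange that one more point of the cluster enters at each hub whose set contains the element. With a probability that is not negligible, the entering point is a distinguished one, the \emph{core}, so the mode of the core has a peak at each of these hubs. Before the last hub, the entering point is usually a \emph{guard}, whose distance from the core delays the next entry until the next hub. Finally, each guard is paired with a much closer point, its \emph{anchor}, so that both can be excited from node $0$.

The next lemma constructs one cluster. For offsets $s_j$ and weights $\omega_j$, $j\in[2f-1]$, let
\[
Z(t)\equiv\sum_{|X|=t}\ \prod_{j\in X}\omega_j\prod_{\substack{j,l\in X\\j<l}}(s_j-s_l)^2.
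\]
The core has index $2f-1$. We denote by $\pi(t)$ the fraction of $Z(t)$ contributed by the sets that contain the core.

\begin{mylemma}[Cluster design]\label{lem:cluster}
Let $1\leq f\leq m$, and let $\tau_1,\ldots,\tau_f$ be positive rationals with
\begin{equation}\label{eq:targets}
\log(1/\tau_k)=\Theta(m^3L),\qquad\Omega(L)\leq\log(\tau_k/\tau_{k+1})\leq O(mL).
\end{equation}
One can compute in polynomial time distinct, non-negative, negligible rational offsets $s_j$, and rational weights $\omega_j$, such that:
\begin{enumerate}[(i)]
\item The core has weight $e^{-\Theta(m^3L)}$, and all other weights are $\Theta(1/K)$. For every $j$, $\prod_{l\neq j}|s_j-s_l|\geq e^{-O(m^3L)}$.
\item For $1\leq t<f$, $Z(t)/Z(t-1)\geq e^{-O(m^2L)}$, and $\pi(t)$ is negligible.
\item For $t=f-1+k$ with $k\in[f]$, $Z(t)/Z(t-1)=e^{O(m)}\tau_k$ and $\pi(t)-\pi(t-1)\geq e^{-O(m^3)}$.
\end{enumerate}
\end{mylemma}

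\begin{proof}
Choose distinct integer powers of two $d_1,\ldots,d_{f-1}$ with
\begin{equation}\label{eq:d}
K\sqrt{\tau_{k+1}/\tau_k}\leq d_k\leq2^mK\sqrt{\tau_{k+1}/\tau_k},
\end{equation}
which is possible because each of these intervals contains at least $m$ such powers. They lie between $e^{-O(mL)}$ and $e^{-\Omega(L)}$. Set $d_f\equiv0$. Then $|d_k-d_l|\geq\max\{d_k,d_l\}/2$ for $k\neq l$. For $k<f$, let $\theta_k$ be the power of two with
\[
\tau_k\leq\frac{\theta_k^2}K\prod_{l<f,\,l\neq k}(d_k-d_l)^2\prod_{l<k}(d_k-d_l)^2<4\tau_k.
\]
The two products lie between $e^{-O(m^2L)}$ and $1$, so $\theta_k=e^{-\Theta(m^3L)}$.

The first $f-1$ offsets are the anchors $d_k+\theta_k$, listed in decreasing order, each with weight $1/K$. They are followed by the guards $s_{f-1+k}\equiv d_k$, $k\in[f]$, where we count the core as guard $f$. Write
\[
p_t\equiv\omega_t\prod_{l<t}(s_t-s_l)^2,
\]
and define the weight of guard $k$ by $p_{f-1+k}=\tau_k$. For $k<f$, the choice of $\theta_k$ makes this weight $\Theta(1/K)$. For the core, it is $e^{-\Theta(m^3L)}$. All differences of offsets are at least $e^{-O(mL)}$, except those between a guard and its own anchor. This proves (i), and also that $p_t\geq e^{-O(m^2L)}$ for $t<f$.

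Next, consider the matrix of normalized Newton polynomials
\[
G_{jt}\equiv\sqrt{\omega_j/p_t}\,\prod_{l<t}(s_j-s_l),\qquad j,t\in[2f-1].
\]
It is lower triangular, with diagonal entries $\pm1$. We claim that all its entries are $O(1)$.

Let $t<f$ be the column of an anchor. If $j$ is the core, or a guard whose anchor precedes $t$, then $|G_{jt}|\leq e^{-\Omega(m^3L)}$, because of the weight of the core or of a factor $\theta_k$. For any other $j>t$, we have $0\leq s_j\leq s_t$ and $\omega_j=O(\omega_t)$. As $s_t/s_l\leq(1+o(1))2^{l-t}$ for $l<t$, we get
\[
|G_{jt}|\leq O(1)\prod_{l<t}(1-s_t/s_l)^{-1}=O(1).
\]
Now let $t$ be the column of guard $k$, and $j$ the row of guard $k'\geq k$. By~\eqref{eq:d},
\begin{equation}\label{eq:G}
G_{jt}^2=\prod_{k\leq l<k'}\frac{\tau_{l+1}/\tau_l}{(d_{k'}-d_l)^2}\leq(4/K^2)^{k'-k},
\end{equation}
which proves the claim. By forward substitution, $\|G^{-1}\|\leq e^{O(m)}$. Hence, all singular values of $G$ are $e^{O(m)}$, and so are those of the matrix $G^{(t)}$ formed by its first $t$ columns.

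The Cauchy--Binet and Vandermonde formulas give $Z(t)=p_1\cdots p_t\det(G^{(t)\top}G^{(t)})$. Thus, $Z(t)/Z(t-1)$ is $p_t$ times the squared distance of column $t$ from the span of the earlier columns, that is, $e^{O(m)}p_t$. Let $z^\top$ be the last row of $G^{(t)}$. Applying the same formulas with this row deleted gives
\[
\pi(t)=z^\top(G^{(t)\top}G^{(t)})^{-1}z=e^{O(m)}\sum_{l\leq t}G_{2f-1,l}^2.
\]
For $t<f$, this is negligible, which completes (ii). For the core, each factor in~\eqref{eq:G} lies in $[4^{-m}K^{-2},K^{-2}]$. Therefore, for $t\geq f$, the term $G_{2f-1,t}^2$ is at least $e^{-O(m^3)}$, and the earlier terms sum to at most $O(K^{-2})$ times this term. It follows that $\pi(t-1)\leq e^{O(m)}K^{-2}\pi(t)\leq\pi(t)/2$, which completes (iii).
\end{proof}

\subsection{Encoding a Set System in the Modes}

We now place the clusters of all the elements in one chain. In this subsection, we number its nodes from $-m^4L$ to $m^4L$. The hub of $S_i$ is the node
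\[
y_i\equiv(m^3+i)L,\qquad i\in[m].
\]

\begin{myproposition}[Modes with prescribed peaks]\label{prop:encode}
Fix $\eta\in(0,1]$. Given sets $S_1,\ldots,S_m$ as above, one can compute in polynomial time an $\eta$-chain with $n=2m^7M+1$ nodes whose modes are divided into three classes:
\begin{enumerate}[(i)]
\item modes whose squared entry at the first node is at least $1/(5n^3)$;
\item fewer than $4mM$ modes $v$ with $v(0)^2\geq e^{-O(m^3)}$;
\item two modes $v$ for each element $\mu\in[M]$. These satisfy $v(y_i)^2\geq e^{-O(m^3)}$ whenever $\mu\in S_i$, and $v(y)^2\leq e^{-\Omega(L)}$ at every node $y$ at distance at least $L/2$ from all these hubs.
\end{enumerate}
\end{myproposition}

\begin{proof}
\emph{The data.} Let $f_\mu$ be the number of sets that contain $\mu$; we call their hubs the hubs of $\mu$. Define
\[
\alpha_\mu\equiv a+\frac{(1-a)\mu}{2M},\qquad\Gamma_{\mu\mu'}\equiv\Gamma(\alpha_\mu,\alpha_{\mu'}),\qquad\nu^{(i)}_\mu\equiv f_\mu-1+|\{i'<i:\mu\in S_{i'}\}|.
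\]
For any exponents $0\leq\nu_{\mu'}\leq2m$,
\begin{equation}\label{eq:cross}
1\geq\prod_{\mu'\neq\mu}\Gamma_{\mu\mu'}^{\nu_{\mu'}}\geq e^{-O(mM\log M)}\geq e^{-O(L/m)}.
\end{equation}
If $y_i$ is the $k$-th hub of $\mu$ from the left, let
\begin{equation}\label{eq:tau}
\tau_{\mu,k}\equiv\frac{\alpha_\mu^{y_i}}K\prod_{\mu'\neq\mu}\Gamma_{\mu\mu'}^{-\nu^{(i)}_{\mu'}}.
\end{equation}
Then $\log(1/\tau_{\mu,k})=y_i\log(1/\alpha_\mu)+O(L/m)$, and $\log(1/\alpha_\mu)=\Theta(1)$, so~\eqref{eq:targets} holds. For each $\mu$, we apply Lemma~\ref{lem:cluster}, and we write $Z_\mu$ and $\pi_\mu$ for the resulting functions. Cluster $\mu$ consists of the points $a_j\equiv\alpha_\mu+(1-\alpha_\mu^2)s_j$, with weights $\omega_j$. In total, there are $R<2mM$ points; they are distinct and bounded away from $1$. We apply Lemma~\ref{lem:soliton} to all of them together.

\emph{Node $0$.} We have $\|\phi_0\|^2=O(mM/K)=o(1)$. By Lemma~\ref{lem:soliton}(ii),
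\begin{equation}\label{eq:zero}
\psi_0(j)^2=\Omega(1/K)\quad\text{for every point $j$ that is not a core.}
\end{equation}

\emph{The cluster counts.} Let $|y|\leq m^4L+2$. In~\eqref{eq:law}, replace $a_j^{-y}$ by $\alpha_\mu^{-y}$ for $j$ in cluster $\mu$. Also, replace $\Gamma(a_j,a_l)$ by $(s_j-s_l)^2$ within a cluster, and by $\Gamma_{\mu\mu'}$ between two clusters. Call the resulting distribution $\hat P_y$. The offsets are negligible, and both $|y|$ and the number of factors are polynomial in $L$. Therefore, the weight of each $X$ changes by a negligible relative amount, and $P_y$ and $\hat P_y$ differ negligibly on every event.

Let $\nu_\mu$ be the number of points of $X$ in cluster $\mu$. Under $\hat P_y$, the vector of these counts has probability proportional to
\begin{equation}\label{eq:counts}
\prod_\mu Z_\mu(\nu_\mu)\,\alpha_\mu^{-y\nu_\mu}\prod_{\mu<\mu'}\Gamma_{\mu\mu'}^{\nu_\mu\nu_{\mu'}}.
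\end{equation}
Given the counts, the core $j_\mu$ of cluster $\mu$ belongs to $X$ with probability $\pi_\mu(\nu_\mu)$. By~\eqref{eq:increment}, for $|y|\leq m^4L$ and up to a negligible error,
\begin{equation}\label{eq:core}
\psi_y(j_\mu)^2=\sum_t\pi_\mu(t)\big[\hat P_y(\nu_\mu=t)-\hat P_{y-2}(\nu_\mu=t)\big].
\end{equation}

Conditionally on the other counts, the odds of $\nu_\mu=t$ against $\nu_\mu=t-1$ are
\[
\frac{Z_\mu(t)}{Z_\mu(t-1)}\,\alpha_\mu^{-y}\prod_{\mu'\neq\mu}\Gamma_{\mu\mu'}^{\nu_{\mu'}}.
\]
We estimate them by Lemma~\ref{lem:cluster} and~\eqref{eq:cross}. For $t<f_\mu$ and $y\geq m^3L$, they are at least $e^{\Omega(L)}$. For $t=f_\mu-1+k$, they are $\alpha_\mu^{y_i-y}e^{O(L/m)}$, where $y_i$ is the $k$-th hub of $\mu$. Consequently, outside an event of negligible probability, for every $\mu$ and every such $k$ and $y_i$,
\begin{equation}\label{eq:frozen}
\begin{aligned}
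\nu_\mu&\geq f_\mu-1&&\text{if }y\geq m^3L,\\
\nu_\mu&\geq f_\mu-1+k&&\text{if }y\geq y_i+L/3,\\
\nu_\mu&<f_\mu-1+k&&\text{if }y\leq y_i-L/3.
\end{aligned}
\end{equation}

\emph{Away from the hubs.} Let $y$ be at distance at least $L/2$ from every hub of $\mu$. If $y$ lies to the left of all of them, then~\eqref{eq:frozen} gives $\nu_\mu<f_\mu$ at both $y$ and $y-2$, and $\pi_\mu$ is negligible at these counts. Otherwise, \eqref{eq:frozen} forces the same value of $\nu_\mu$ at $y$ and at $y-2$. In both cases, \eqref{eq:core} gives
\begin{equation}\label{eq:far}
\psi_y(j_\mu)^2\leq e^{-\Omega(L)}.
\end{equation}

\emph{At a hub.} Let $y\in\{y_i-2,y_i\}$. By~\eqref{eq:frozen}, outside a negligible event, the vector of counts is $\nu^{(i)}$ plus the indicator of some $Y\subseteq S_i$. By~\eqref{eq:tau}, \eqref{eq:counts} and Lemma~\ref{lem:cluster}(iii), the weight of $Y$, relative to that of the empty set, is
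\[
\prod_{\mu\in Y}\kappa_\mu\alpha_\mu^{y_i-y}\prod_{\substack{\mu,\mu'\in Y\\\mu<\mu'}}\Gamma_{\mu\mu'},
\]
where $\kappa_\mu=e^{O(m)}/K$ is the same for both values of $y$. Since $\Gamma_{\mu\mu'}<1$ and $\sum_\mu\kappa_\mu\leq Me^{O(m)}/K=o(1)$, the probability that $\mu\in Y$ is $(1+o(1))\kappa_\mu\alpha_\mu^{y_i-y}$. Therefore, for $\mu\in S_i$ and $t=\nu_\mu^{(i)}+1$, equation~\eqref{eq:core} gives
\begin{equation}\label{eq:hub}
\psi_{y_i}(j_\mu)^2\geq(1-\alpha_\mu^2-o(1))\,\kappa_\mu\,[\pi_\mu(t)-\pi_\mu(t-1)]-e^{-\Omega(L)}\geq e^{-O(m^3)}.
\end{equation}

\emph{Truncation.} By Lemma~\ref{lem:soliton}(ii), $\sum_{y<-m^4L}\psi_y(j)^2\leq e^{-\Omega(m^4L)}$. For the other tail, adding $j$ to a set $X$ multiplies its weight in~\eqref{eq:law} by at least
\[
\omega_ja_j^{-y}\prod_{l\neq j}\Gamma(a_j,a_l)\geq e^{\Omega(y)-O(m^3L)}\qquad(y\geq0),
\]
by Lemma~\ref{lem:cluster}(i) and~\eqref{eq:cross}. Thus, $P_y(j\notin X)\leq e^{-\Omega(m^4L)}$ for $y\geq m^4L-1$. Summing~\eqref{eq:increment} gives $\sum_{y>m^4L}\psi_y(j)^2\leq e^{-\Omega(m^4L)}$.

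Let $J$ be the restriction of $J_\infty$ to $|y|\leq m^4L$. The restrictions of the $2R$ vectors $(\pm1)^y\psi_y(j)/\sqrt2$ have unit norm and satisfy the eigenvalue equations of $J$ for $\pm\lambda_j$, both up to errors $e^{-\Omega(m^4L)}$. By Lemma~\ref{lem:cluster}(i), the numbers $\pm\lambda_j$ are at distance at least $e^{-O(m^3L)}$ from each other and from $[-2,2]$. Hence, $J$ has a separate eigenvalue within $e^{-\Omega(m^4L)}$ of each of them. By the min--max principle and Lemma~\ref{lem:soliton}(i), it has no other eigenvalue outside $[-2,2]$. Each of these eigenvalues is therefore isolated by a gap of at least $e^{-O(m^3L)}$, so its mode is within $e^{-\Omega(m^4L)}$ of the corresponding restricted vector.

The modes of the cores form class (iii), by~\eqref{eq:far} and~\eqref{eq:hub}. Those of the other points form class (ii), by~\eqref{eq:zero}. All remaining modes form class (i), by Lemma~\ref{lem:soliton}(iii).

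Finally, all the data have polynomial size. We round each $q_y$ down to a multiple of $2^{-5n}$, which gives a rational $\eta$-chain. By the eigenvalue gap in Lemma~\ref{lem:modal}, each mode moves by $O(4^{-n})$, and the stated bounds are preserved.
\end{proof}

\subsection{Inapproximability of Problems~\eqref{pr:I} and~\eqref{pr:II}}

\begin{mytheorem}[Hardness on Nearly Uniform Chains]\label{th:main}
Fix $\eta\in(0,1]$, $\beta\in[0,1)$ and $\gamma<2-\beta$. Given an $\eta$-chain with $n$ nodes, the horizon $T=16^n$, and integers $r$ and $E$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
\item some $\Delta$ with $|\Delta|\leq r$ has $\log\det W_\Delta^{-1}\leq E$;
\item every $\Delta$ with $|\Delta|\leq(1+\beta\log n)r$ has $\log\det W_\Delta^{-1}>E+n^\gamma$.
\end{enumerate}
This remains true when $5n\log n\leq E+n\log T\leq6n\log n$, and in the damped variant.
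\end{mytheorem}

\begin{proof}
Choose a rational $\beta'$ with $\beta<\beta'<\min\{1,2-\gamma\}$, and then a rational $\epsilon\in(0,1)$ so small that
\begin{equation}\label{eq:eps}
\beta\Big(\frac1{\beta'}+7\epsilon\Big)<1-\epsilon,\qquad\frac{2-\beta'}{1+7\epsilon\beta'}>\max\{1,\gamma\}.
\end{equation}
Take an instance from Fact~\ref{fact:cover}. Instances with bounded $k$ or bounded $N$ are solved by enumeration, so we assume that both are large. Repeat sets until there are $m=\lceil N^\epsilon\rceil$ of them. Replace each element by $Q=\lceil N^{1/\beta'-1}\rceil$ copies, and let $M=NQ$. Then $\log M\leq m\leq M$, and Proposition~\ref{prop:encode} gives a chain with $n=\Theta(N^{1/\beta'+7\epsilon})$ nodes. Let $r=k+2$, and let $E$ be an integer in the stated range.

Suppose that $k$ sets form a cover. We actuate their hubs, node $0$ and the first node. By Proposition~\ref{prop:encode},
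\[
D(\Delta)\leq n\log(5n^3)+O(mM\cdot m^3)\leq4n\log n.
\]
Together with~\eqref{eq:modal}, this gives (a).

Suppose instead that every cover has more than $(1-\epsilon)k\log N$ sets, and let $|\Delta|\leq(1+\beta\log n)r$. By~\eqref{eq:eps}, $|\Delta|\leq(1-\epsilon)k\log N$. Select the sets whose hubs are at distance less than $L/2$ from $\Delta$. Since the hubs are $L$ apart, at most $|\Delta|$ sets are selected. Thus, all $Q$ copies of some element are uncovered. Each of their modes has $c_j(\Delta)\leq ne^{-\Omega(L)}$, and therefore
\[
D(\Delta)=\Omega(QL)=\Omega(N^{2/\beta'-1})=\Omega\big(n^{(2-\beta')/(1+7\epsilon\beta')}\big).
\]
By~\eqref{eq:eps}, this exceeds $n^\gamma+7n\log n$, and~\eqref{eq:modal} gives (b).
\end{proof}

Taking $\beta=1-\epsilon$, and then $\beta=0$, we obtain the following.

\begin{mycorollary}\label{cor:main}
Fix $\eta\in(0,1]$ and $\epsilon\in(0,1)$. On $\eta$-chains with $T=16^n$, Problem~\eqref{pr:I} is NP-hard to approximate within $(1-\epsilon)\log n$, even if the returned set may exceed the bound $E$ by $n^{1+\epsilon/2}$. On the same class, the optimal volume in Problem~\eqref{pr:II} is NP-hard to approximate within $\exp(n^{2-\epsilon})$.
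\end{mycorollary}

Our instances have $|E|=O(n^2)$, $\lambda_{\max}(W_{[n]})=16^n$ and $E-\log\det W_{[n]}^{-1}\geq1$. Thus, they lie in the range for which~\cite{tzoumas} obtains the factor $O(\log n)$. That algorithm may exceed $E$ by $c(E+n\log(2T))$, for a chosen constant $c$. Here this amount is $O(n\log n)$, which Corollary~\ref{cor:main} allows. Hence, unless P${}={}$NP, the order of that guarantee cannot be improved even on nearly uniform chains.

The construction also applies to the average and the worst-case control energy.

\begin{mycorollary}
Fix $\eta\in(0,1]$, $\beta\in[0,1)$ and $\delta\in(0,1)$, and consider $\eta$-chains with $T=16^n$. Unless P${}={}$NP, no polynomial-time algorithm always finds at most $(1+\beta\log n)r$ actuators for which $\mathrm{tr}(W_\Delta^{-1})$ is within a factor $\exp(n^{1-\delta})$ of its minimum over sets of $r$ actuators. The same holds for $\lambda_{\max}(W_\Delta^{-1})$.
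\end{mycorollary}

\begin{proof}
In the first case of the proof of Theorem~\ref{th:main}, every $c_j(\Delta)$ is at least $e^{-O(m^3)}$, because $\log n=O(m)$. In the second, some $c_j(\Delta)$ is at most $e^{-\Omega(L)}$. By Lemma~\ref{lem:modal}, both metrics are at most $e^{O(m^3)}/T$ in the first case and at least $e^{\Omega(L)}/T$ in the second. The ratio is $e^{\Omega(L)}$, where $L=\Omega(n^{1-4\epsilon})$, and we may take $\epsilon<\delta/4$.
\end{proof}

\section{Cardinality-Constrained Actuator Sets on a Chain}\label{sec:upper}

We show that the exponent in Theorem~\ref{th:main} is optimal, and then we examine the role of the horizon. We measure the running time of both algorithms below by the number of Gramian determinants that they evaluate.

\subsection{The Greedy Algorithm Attains the Exponent}

The next bound is the standard analysis of the greedy algorithm~\cite{nemhauser,summers}, started from an end of the chain.

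\begin{myproposition}\label{prop:greedy}
Consider an $\eta$-chain with $T\geq16^n$, and let $\beta\geq0$. Start from $\Delta=\{1\}$, and add the node that most decreases $\log\det W_\Delta^{-1}$, for $\lfloor\beta r\log n\rfloor$ steps or until no node is left. Then $|\Delta|\leq(1+\beta\log n)r$ and
\[
\log\det W_\Delta^{-1}\leq\mathrm{OPT}_r+11n^{2-\beta}.
\]
The algorithm evaluates $O(n^2)$ determinants.
\end{myproposition}

\begin{proof}
Every mode satisfies $|v(y+1)|\leq4|v(y)|+2|v(y-1)|$, with $v(0)=0$. Thus, $|v(y)|\leq5^{y-1}|v(1)|$, and $v(1)^2\geq25^{-n}$. By~\eqref{eq:modal},
\[
\log\det W_{\{1\}}^{-1}-\log\det W_{[n]}^{-1}\leq n^2\log25+n\log2\leq4n^2.
\]
The initial excess over $\mathrm{OPT}_r$ is therefore at most $4n^2$. On the sets that contain node $1$, the objective is finite, non-increasing and supermodular~\cite{summers,tzoumas}. Hence, while the excess is positive, some node of an optimal set reduces it by at least a fraction $1/r$. After $l=\lfloor\beta r\log n\rfloor$ steps, the excess is at most $4n^2e^{-l/r}\leq4e\,n^{2-\beta}$.
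\end{proof}

\subsection{Approximation Algorithm for Shorter Horizons}

\begin{mytheorem}[Dynamic Programming on a Chain]\label{th:dp}
For any $\eta$-chain with $n\geq2$, any horizon $T>0$ and any $r\geq1$, a dynamic program that evaluates $O(n^2)$ determinants finds a set $\Delta$ with $|\Delta|\leq2r$ and
\[
\log\det W_\Delta^{-1}\leq\mathrm{OPT}_r+4n\log(1+4T).
\]
\end{mytheorem}

\begin{proof}
For a non-empty set $C$ of links of the chain, let $\Delta(C)$ be the set of their endpoints. Let $A_C$ be $A$ with these links deleted, and let $W'_C$ be the Gramian of $A_C$ for the actuator set $\Delta(C)$. The matrix $A-A_C$ has norm at most $4$, and its non-zero rows are actuated. Therefore, a trajectory $x$ of $A$ under the input $u$ is a trajectory of $A_C$ under the input $u+(A-A_C)x$.

Since $A$ is skew-symmetric, a trajectory from the origin has $\|x\|_{L^2}\leq T\|u\|_{L^2}$. Hence, the new input has norm at most $(1+4T)\|u\|_{L^2}$. The same argument applies with $A$ and $A_C$ exchanged. Each of the two reachable sets is thus contained in the dilation of the other by $1+4T$, so
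\begin{equation}\label{eq:cut}
|\log\det W_{\Delta(C)}-\log\det W'_C|\leq2n\log(1+4T).
\end{equation}

The matrix $W'_C$ is block diagonal, with one block for each segment into which $C$ cuts the chain, and each block depends only on its segment. There are $O(n^2)$ possible segments. We evaluate their determinants and find, by dynamic programming over the last cut and the number of cuts, a set $C$ that maximizes $\log\det W'_C$ subject to $1\leq|C|\leq r$. We return $\Delta(C)$. An optimal set for~\eqref{pr:II} is contained in $\Delta(C^\star)$ for some $C^\star$ with $1\leq|C^\star|\leq r$. Applying~\eqref{eq:cut} to $C$ and to $C^\star$ completes the proof.
\end{proof}

For $\beta>0$ and large $n$, we have $2r\leq(1+\beta\log n)r$. This algorithm then separates the two cases of Theorem~\ref{th:main} whenever $4n\log(1+4T)\leq n^\gamma$. Thus, for $\beta>0$, a gap $n^\gamma$ with $\gamma>1$ can be hard only when $\log T=\Omega(n^{\gamma-1})$.

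\section{Concluding Remarks}\label{sec:conc}

Over exponentially long horizons, the logarithmic factor in minimal actuator placement is already needed on a path with nearly equal couplings, although one actuator makes such a path controllable. For the same class, and for fewer than $\log n$ times the given number of actuators, we found the optimal exponent of the loss in log-volume. Two questions remain open here. The first is whether Problem~\eqref{pr:I} has a constant-factor approximation on chains with polynomial horizons. The second is whether a similar lower bound holds for diffusive dynamics on a path, where modes with nearby eigenvalues cannot be separated by waiting.

\appendix[Set Cover with Few Sets]

We derive Fact~\ref{fact:cover}. The argument is that of Feige~\cite{feige} and Moshkovitz~\cite{moshkovitz}; we only keep track of the number of sets.

A label cover instance is a bipartite graph in which each edge $g$ carries a partial map $\sigma_g$ from the labels of its left endpoint to those of its right endpoint. Its value is the largest fraction of edges $g$ for which one labeling of the vertices can make $\sigma_g$ send the left label to the right label.

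\begin{myfact}[{\cite[Corollary 1.4]{dinur}}]\label{fact:lc}
For label cover instances of size $s$ with at most $s$ labels, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-3}$.
\end{myfact}

\begin{myfact}[Anti-universal families~\cite{naor}; see also~\cite{feige}]\label{fact:nss}
Fix $t\geq2$. Given $s$ and $d$, one can construct a family $\mathcal H$ of at most $(t/(t-1))^dd^{O(\log d)}\log s$ maps $[s]\to[t]$, in deterministic time polynomial in $s$ and this bound, with the following property. For each map into $[t]$ defined on at most $d$ points of $[s]$, some member of $\mathcal H$ differs from it at all these points.
\end{myfact}

\begin{proof}[Proof of Fact~\ref{fact:cover}]
Take an instance from Fact~\ref{fact:lc}, with $k\leq s$ edges. Replace each left vertex by as many copies as its degree, each with the same edges and maps. Sample an edge by choosing an original edge uniformly, and then a copy of its left endpoint uniformly. Under this distribution, the value is unchanged, and the left endpoint is uniform among the $k$ left vertices. There are now at most $s^2$ edges.

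Let $d=\lceil C\log s\rceil$, where the constants $t$ and $C$ are chosen below. For large $s$, Fact~\ref{fact:nss} gives $|\mathcal H|\leq se^{d/(t-1)}$. The elements are the tuples $(g_1,\ldots,g_t,h)$, where $g_1,\ldots,g_t$ are edges with a common right endpoint and $h\in\mathcal H$. We repeat elements until there are $N=\lceil s^{2t+1}e^{d/(t-1)}\rceil$ of them. There is one set for each left vertex $z$ and label $\ell$. It contains $(g_1,\ldots,g_t,h)$ if, for some $i$, the left endpoint of $g_i$ is $z$ and $h(\sigma_{g_i}(\ell))=i$. Choosing first $t$ and then $C$ large enough, we have at most $s^2\leq N^\epsilon$ sets, and
\[
(1-\epsilon)\log N\leq(1-\epsilon/2)\,d/t.
\]

If the value is $1$, the $k$ sets of a satisfying labeling form a cover: for each element, take $i$ to be the image under $h$ of the label of the right endpoint. In particular, an instance in which some element lies in no set can be rejected at once.

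Conversely, suppose that at most $(1-\epsilon/2)kd/t$ sets form a cover. They assign a list of labels to each left vertex. Sample a right vertex from its marginal distribution, and then $t$ independent edges at it. By Markov's inequality, with probability at least $\epsilon/2$, the $t$ lists have total size at most $d$. In this event, two different positions $i$ must have listed labels with the same image. Otherwise, sending each image to its position defines a map on at most $d$ points, and Fact~\ref{fact:nss} yields an uncovered element. By symmetry, with probability at least $\epsilon/(2t^2)$, the first two lists have size at most $d$ and share an image.

Now label each left vertex by a random member of its list. Label each right vertex by sampling an edge at it and taking the image of an independent random member of the list at the other endpoint. The expected fraction of satisfied edges is at least $\epsilon/(2t^2d^2)$, which exceeds $(\log s)^{-3}$ for large $s$. Therefore, if the value is at most $(\log s)^{-3}$, every cover has more than $(1-\epsilon)k\log N$ sets.
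\end{proof}

\end{document}
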